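# Reassignment Halves the Transient Convergence Rate of Model Predictive Optimal Transport for Large Dispersed Swarms of Double Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive optimal transport steers agents to a set of targets while continually recomputing which agent goes where. We ask how this reassignment affects the speed of underactuated agents. We consider identical linear agents in continuous time with exactly computed couplings. The initial states approximate a bounded, compactly supported density on the state space, and the targets approximate a regular density on a bounded convex set. For double integrators with prediction horizon $T$, the Wasserstein distance to the target states is then bounded above and below by constant multiples of $e^{-t/T}$, whereas keeping the first assignment gives $e^{-2t/T}$. This holds up to a time of order $\log(1/\delta)$, where the small parameter $\delta$ is the sum of the approximation errors and the entropic regularization parameter, which may be zero. Changing one coefficient of the assignment cost restores the rate $2/T$. These results follow from upper and lower bounds, uniform in the number of agents, for a class of linear systems defined by explicit matrix conditions.

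## I. Introduction

To bring many interchangeable agents into a formation, one must match them to targets and steer them there. Ito and Kashima [1] combined the two tasks by using the value function of model predictive control (MPC) as the cost of an optimal transport (OT) problem that is solved again at every instant. Entropy regularization and the Sinkhorn algorithm [3] make this affordable. In [2], they extended the method to underactuated linear systems, proved convergence to an invariant set, and illustrated it with double integrators. Their global convergence theorem is qualitative and concerns a fixed number of agents.

Reassignment looks harmless. At the moment it is made, an optimal reassignment can only lower the transport cost. For velocity-controlled swarms, which follow Wasserstein geodesics, the first assignment remains optimal anyway [4]. For more general dynamics, Lee and Singh [5] proved that a transport surrogate decreases from one assignment cycle to the next. Kachar and Gorodetsky [6] found numerically that repeated *distance-based* assignment incurs a higher control cost than a single dynamics-based one, but the cost in [2] is already dynamics-based. To our knowledge, the convergence rate of the scheme in [2] for large populations has not been determined, nor compared with that of a frozen assignment.

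In this letter, we show that reassignment can cost a constant factor in the rate. The targets of underactuated agents lie in a proper subspace, so the coupling sees only a projection of each state. Once the projected swarm has about the right shape, a moving agent keeps being handed a nearby target, and part of the feedback stops acting on it. For dispersed initial states and targets, and up to a time of order $\log(1/\delta)$, we prove the following.

- Under a symmetry and sign condition on one block of the closed-loop matrix, the rate cannot exceed the average decay rate of the complementary block (Theorem 1). This holds for every solution and every admissible pair of densities.
- If a linear matrix inequality also holds, convergence is exponential, uniformly in the number of agents and the regularization (Theorem 2).
- For double integrators the two bounds coincide. The rate is $1/T$ instead of $2/T$, and a modified assignment cost recovers $2/T$ (Corollary 1).
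- A strict slowdown also occurs for integrators of order three and four, and for every controllable single-input system of order two to four with a sufficiently short horizon (Corollary 2).

The main difficulty is the lower bound. Entropy is known to limit the cooling rate of granular gases [7], and our closed loop resembles a damped particle version of the Vlasov–Monge–Ampère system [8]. Here, however, the swarm is discrete and the unregularized feedback is discontinuous. We therefore use the entropy of a Gaussian-smoothed configuration. Such entropies increase along expanding motions, a fact that underlies the entropic Kneser–Poulsen theorem of Aishwarya and Li [9]. The new steps are a sharp estimate of the entropy that an optimal coupling produces, and an average over smoothing scales that absorbs the errors.

*Organization:* Section II recalls the controller and poses the problem. Sections III and IV give the lower and upper bounds. Section V treats integrators, and Section VI concludes. The longer proofs are in the appendices.

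*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|x\|_Q^2:=x^\top Qx$, and $[a;b]$ for vertical stacking. The quadratic Wasserstein distance is $\mathcal W_2$. The set $\mathcal T$ consists of the nonnegative $N\times N$ matrices whose row and column sums equal $1/N$. For $P\in\mathcal T$, let $\mathrm{KL}(P):=\sum_{i,j}P_{ij}\log(N^2P_{ij})\ge0$, which is the negative entropy of $P$ up to an additive constant.

## II. Brief Review of Model Predictive OT

Consider $N$ agents $\dot x_i=Ax_i+Bu_i$ in $\mathbb R^n$, with $(A,B)$ controllable. The desired states $x_j^{\mathsf d}$ lie in a $d$-dimensional subspace $\mathcal V$ of attainable equilibria, that is, $A\mathcal V\subset\operatorname{Im}B$. We assume $1\le d<n$. Controllability gives $d\le\operatorname{rank}B$, so $d<n$ is automatic for underactuated agents.

For a horizon $T>0$, put
$$
\mathscr G:=\Big(\int_0^Te^{-At}BB^\top e^{-A^\top t}\,dt\Big)^{-1},\qquad \bar A:=A-BB^\top\mathscr G .
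$$
By [10], $\bar A$ is Hurwitz and
$$
\mathscr G\bar A+\bar A^\top\mathscr G\preceq-\mathscr GBB^\top\mathscr G. \tag{1}
$$
Given $Q\succ0$ and $\varepsilon\ge0$, we study the closed loop
$$
\dot x_i=\bar A\Big(x_i-N\sum_jP_{ij}(t)x_j^{\mathsf d}\Big), \tag{2}
$$
$$
P(t)\in\operatorname*{arg\,min}_{P\in\mathcal T}\ \sum_{i,j}P_{ij}\|x_i(t)-x_j^{\mathsf d}\|_Q^2+\varepsilon\,\mathrm{KL}(P). \tag{3}
$$
For $Q=\mathscr G$ and $\varepsilon>0$, this is the entropic model predictive OT of [2, Section III]. For $\varepsilon=0$, a solution is an absolutely continuous trajectory that satisfies (2) and (3) almost everywhere for some measurable $P(t)$. Solutions exist because the set of minimizers is convex, compact and upper semicontinuous in the state. Our theorems apply to all of them.

From now on, we use a $Q$-orthonormal basis whose first $d$ vectors span $\mathcal V$. Write $x_i=[\xi_i;w_i]$ and $x_j^{\mathsf d}=[z_j;0]$, and let $F$ be the matrix of $\bar A$ in this basis. Then (2) reads
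$$
\begin{bmatrix}\dot\xi_i\\ \dot w_i\end{bmatrix}
=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix}
\begin{bmatrix}\xi_i-y_i\\ w_i\end{bmatrix},\qquad y_i:=N\sum_jP_{ij}z_j. \tag{4}
$$
The cost in (3) is $\|\xi_i-z_j\|^2+\|w_i\|^2$, so its minimizers do not depend on $\{w_i\}$.

Let $W_\xi(t)$ be the $\mathcal W_2$ distance between the empirical distributions of $\{\xi_i(t)\}$ and $\{z_j\}$. The full-state distance $W$ to the targets and the spread $\Theta$ of the remaining coordinates are given by
$$
W^2:=W_\xi^2+\frac1N\sum_i\|w_i\|^2,\qquad
\Theta^2:=\frac1N\sum_i\Big\|w_i-\frac1N\sum_kw_k\Big\|^2\le W^2 .
$$
If an optimal permutation is chosen at $t=0$ and then frozen, we have
$$
W(t)\le\|e^{Ft}\|\,W(0). \tag{5}
$$
The exponent of this bound is $\lambda_{\rm fr}:=-\max\operatorname{Re}\operatorname{spec}(\bar A)$.

**Problem 1.** Determine the decay rate of $W$ under (2) and (3) for large $N$ and small $\varepsilon$, and compare it with $\lambda_{\rm fr}$. ◇

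## III. Speed Limit Caused by Reassignment

If every agent is assigned a target $y_i\approx\xi_i$, then (4) reduces to $\dot w_i\approx F_{22}w_i$. The following result, proved in Appendix IV, shows that this regime occurs for every system.

**Proposition 1.** Let $\varepsilon=0$ and $t\ge0$. The supremum of $W(t)/W(0)$ over all $N$, targets and solutions with $W(0)>0$ is at least $\|e^{F_{22}t}\|$. ◇

The proof uses specially prepared swarms. To treat general swarms, we make two assumptions.

**Assumption 1.** The matrix $\Lambda:=-F_{11}$ is symmetric and positive definite. ◇

For $d=1$, this is just a sign condition. By Proposition 2 below, it also holds whenever $Q=\mathscr G$ and no input is needed to rest in $\mathcal V$.

**Assumption 2.** We are given probability measures $\mu$ on $\mathbb R^n$ and $\nu$ on $\mathbb R^d$. The measure $\mu$ has a bounded density and bounded support. The measure $\nu$ has a density that vanishes outside a bounded open convex set $\Omega$ and whose square root is Lipschitz on $\Omega$. All initial and desired states lie in a fixed ball. ◇

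Uniform distributions on boxes are admissible. Let $\mu^N$ and $\nu^N$ be the empirical distributions of $\{x_i(0)\}$ and $\{z_j\}$, and define
$$
\delta:=\varepsilon+\mathcal W_2(\mu^N,\mu)+\mathcal W_2(\nu^N,\nu).
$$
No randomness is assumed. If the states are independent samples, then $\delta\le\varepsilon+N^{-1/(n+4)}$ with probability tending to one [11].

The positive constants $c$, $C$ and $\delta_0\le1$ may change from line to line. They depend on $A,B,T,Q,\mathcal V$, the data in Assumption 2, and the pair $(\lambda,R)$ in (7) when it is used. They never depend on $N$, $\varepsilon$, $t$ or the solution.

**Theorem 1.** Let Assumptions 1 and 2 hold, and set
$$
\lambda_*:=-\frac{\operatorname{tr}F_{22}}{n-d}.
$$
If $\delta\le\delta_0$, then every solution satisfies
$$
W(t)\ge\Theta(t)\ge c\exp\Big(-\lambda_*t-C\int_0^tW(s)^{2/3}ds\Big) \tag{6}
$$
for $0\le t\le c\log(1/\delta)$. ◇

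See Appendix II for the proof. If $W$ decays exponentially, the integral in (6) is bounded. Consequently, no estimate $W(t)\le Ce^{-\lambda t}$ with $\lambda>\max\{\lambda_*,0\}$ can hold on these time intervals along any sequence of swarms with $\delta\to0$.

A heuristic explains the trace. For a continuum of agents with transport map $y(\xi)$, the vector field (4) has divergence $\operatorname{tr}F+\operatorname{tr}(\Lambda\nabla y)$. Near the target, $\nabla y$ should average to at least about the identity. Phase-space volume then contracts no faster than $\operatorname{tr}F+\operatorname{tr}\Lambda=\operatorname{tr}F_{22}$ permits.

Neither density assumption can be dropped. If all targets coincide, reassignment has no effect. The same is true if $\varepsilon=0$ and the agents start at a common translate of the targets.

## IV. Uniform Exponential Convergence

We next give an upper bound, proved in Appendix III.

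**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that $\lambda>0$ and $R\succ0$ satisfy
$$
DF+F^\top D\preceq-2\lambda D,\qquad D:=\operatorname{diag}(I_d,R). \tag{7}
$$
If $\delta\le\delta_0$, then every solution satisfies
$$
W(t)\le C(e^{-\lambda t}+\delta^c),\qquad t\ge0, \tag{8}
$$
and
$$
ce^{-\lambda_*t}\le\Theta(t)\le W(t)\le Ce^{-\lambda t},\qquad0\le t\le c\log(1/\delta). \tag{9}
$$
◇

The matrix conditions hold for a broad class of vehicle models, as shown in Appendix IV.

**Proposition 2.** Let $Q=\mathscr G$ and $A\mathcal V=\{0\}$. Then:

(i) Assumption 1 holds, and $F_{22}$ represents the closed-loop matrix $\bar A$ of the quotient system on $\mathbb R^n/\mathcal V$, with the same horizon.

(ii) If $A$ has no nonzero eigenvalue on the imaginary axis, then (7) holds for some $\lambda>0$ and $R\succ0$. ◇

By (i), the speed limit for a chain of integrators is set by the chain with one integrator fewer.

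## V. Examples

### A. Double integrators

Let $\dot p_i=v_i$ and $\dot v_i=u_i$ in $\mathbb R^d$, with targets at rest. The case $d=1$ is the example in [2]. The feedback toward a position $p^{\mathsf d}$ is $u=-6(p-p^{\mathsf d})/T^2-4v/T$, and
$$
\|[p;v]\|_{\mathscr G}^2=\frac{12}{T^3}\Big\|p+\frac T2v\Big\|^2+\frac1T\|v\|^2 .
$$
Thus the method of [2] matches the targets to positions extrapolated by half a horizon. We keep the feedback and allow a general look-ahead $\tau$:
$$
\|[p;v]\|_Q^2=a_1\|p+\tau Tv\|^2+a_2\|v\|^2,\qquad a_1,a_2>0. \tag{10}
$$

**Corollary 1.** Consider double integrators with the cost (10) and $1/3\le\tau<2/3$. Under Assumption 2, if $\delta\le\delta_0$, then
$$
ce^{-(4-6\tau)t/T}\le\Theta(t)\le W(t)\le Ce^{-(4-6\tau)t/T}
$$
for $0\le t\le c\log(1/\delta)$. In particular, on this interval the rate is exactly $1/T$ for $Q=\mathscr G$ and exactly $2/T$ for $\tau=1/3$. A frozen assignment gives $W(t)\le Ce^{-2t/T}$. ◇

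*Proof.* Take $\xi=\sqrt{a_1}(p+\tau Tv)$ and $w=\sqrt{a_2}\,v$. With $\gamma:=T\sqrt{a_1/a_2}$,
$$
F=\frac1T\begin{bmatrix}-6\tau&\gamma(1-4\tau+6\tau^2)\\-6/\gamma&-(4-6\tau)\end{bmatrix}\otimes I_d .
$$
Hence Assumption 1 holds and $\lambda_*=(4-6\tau)/T$. The matrix $R=\frac16\gamma^2(1-4\tau+6\tau^2)I_d$ is positive definite and cancels the off-diagonal blocks of $DF+F^\top D$. So (7) holds with $\lambda=\min\{6\tau,4-6\tau\}/T=\lambda_*$, and (9) applies. Finally, $F$ is diagonalizable with eigenvalues $(-2\pm\mathrm i\sqrt2)/T$, so (5) gives the last claim. ∎

Here $\Theta$ is proportional to the standard deviation of the velocities. For $Q=\mathscr G$, a small tolerance $\eta$ and sufficiently small $\delta$, reaching $W\le\eta$ takes time $T\log(1/\eta)+O(1)$. With $\tau=1/3$, it takes $\frac T2\log(1/\eta)+O(1)$.

A logarithmic time restriction is unavoidable. Let $Q=\mathscr G$ and $\varepsilon=0$, and suppose that $NP(t)$ is a permutation matrix for almost every $t$. Then $R=I_d$, and the first inequality in (23) gives $W(t)\le e^{-t/T}W(0)$. Once $\sqrt N\,W$ is below half the minimum distance between targets, continuity prevents further reassignment and (5) takes over. For polynomially separated targets, this happens by time $O(\log N)$.

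### B. Higher-order systems

**Corollary 2.** Let $Q=\mathscr G$ and let Assumption 2 hold. In each of the following cases, the hypotheses of Theorem 2 are satisfied and $\lambda_*<\lambda_{\rm fr}$.

(i) The agents are integrators $p^{(k)}=u$ in $\mathbb R^d$ with $k\in\{3,4\}$ and targets at rest. Here $\lambda_*=(k-1)/T$, and for $k=3$ one can take $\lambda=1.8/T$.

(ii) The pair $(A,B)$ is any controllable single-input system with $n\in\{2,3,4\}$, and $T$ is sufficiently small. ◇

The proof is in Appendix IV. For comparison, $T\lambda_{\rm fr}\approx2.68$ for $k=3$ and $T\lambda_{\rm fr}\approx3.21$ for $k=4$.

## VI. Conclusions

For large dispersed swarms of double integrators with small or zero regularization, reassignment by the MPC value function halves the convergence rate over a time of order $\log(1/\delta)$. Looking ahead by a third of the horizon instead of a half removes the loss. For higher-order systems our bounds need not coincide, and the exact rate remains open. The results concern speed and make no claim about control energy. They do not cover heterogeneous agents or truncated Sinkhorn iterations.

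## Appendix I. Preliminary Estimates

In Appendices I–III, Assumptions 1 and 2 hold and $\delta\le1$. Write $F_1:=[F_{11};F_{21}]$, so that $\dot x_i=Fx_i-F_1y_i$. Since $F$ is Hurwitz and $y_i$ lies in the convex hull of the targets, $x_i$, $\dot x_i$ and $W$ are bounded by $C$.

By Assumption 1, we can fix $\sigma_0$ so large that
$$
\Sigma:=\begin{bmatrix}\Lambda&-F_{21}^\top\\-F_{21}&\sigma_0I\end{bmatrix}\succ0.
\quad\text{Then}\quad\Sigma^{-1}F_1=-[I_d;0]. \tag{11}
$$
Let $\mathcal E(t)$ be the minimum of $\sum_{i,j}P_{ij}\|\xi_i-z_j\|^2+\varepsilon\,\mathrm{KL}(P)$ over $\mathcal T$. It is attained at $P=P(t)$.

**Lemma 1.** Every minimizer $P$ satisfies
$$
(y_i-y_k)^\top(\xi_i-\xi_k)\ge0\quad\text{for all }i,k, \tag{12}
$$
$$
W_\xi^2\le\sum_{i,j}P_{ij}\|\xi_i-z_j\|^2\le\mathcal E\le W_\xi^2+C\sqrt\delta. \tag{13}
$$
◇

*Proof.* Exchanging rows $i$ and $k$ preserves feasibility and $\mathrm{KL}(P)$. It changes the cost by $\frac2N(y_i-y_k)^\top(\xi_i-\xi_k)$, which proves (12).

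In (13), only the last inequality for $\varepsilon>0$ needs proof. We use the standard block approximation (see, e.g., [12]). Group the targets into at most $(C/\varepsilon)^d$ cubes of side $\varepsilon$. Starting from an optimal permutation, spread each agent's mass equally over the targets in the cube of its assigned target. This gives $P'\in\mathcal T$ with transport cost at most $W_\xi^2+C\varepsilon$. Moreover, $\mathrm{KL}(P')$ equals the entropy of the cube masses, which is at most $d\log(C/\varepsilon)$. Since $\varepsilon\log(C/\varepsilon)\le C\sqrt\delta$, the claim follows. ∎

## Appendix II. Proof of Theorem 1

### A. Smoothed entropy

Let $X$ be a bounded random vector in $\mathbb R^n$, and let $Z\sim\mathcal N(0,\Sigma)$ be independent of it. For $r>0$, put $U:=X+rZ$ and $\hat X:=\mathbb E[X\mid U]$, and let $h(r)$ be the differential entropy of $U$. Define
$$
M(r):=r^{-2}\,\mathbb E(X-\hat X)(X-\hat X)^\top,\qquad q(r):=\operatorname{tr}(I-\Sigma^{-1}M(r)).
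$$
Orthogonality of conditional expectation gives
$$
r^2(\Sigma-M)=\mathbb E(U-\hat X)(U-\hat X)^\top. \tag{14}
$$
Hence $0\preceq M\preceq\Sigma$, $0\le q\le n$ and $\|\Sigma-M\|\le Cq$.

Suppose that $X$ has uniformly Lipschitz paths in time and that $r>0$ varies smoothly. The density $f_U$ of $U$ is a Gaussian mixture with bounded centers, and $\nabla\log f_U(U)=r^{-2}\Sigma^{-1}(\hat X-U)$. Its Gaussian tails justify differentiation under the integral and integration by parts, which give $\dot h=-\mathbb E[\dot U^\top\nabla\log f_U(U)]$. Substituting $\dot U=\dot X+\dot rZ$ and using (14), we obtain
$$
\dot h=r^{-2}\,\mathbb E[\dot X^\top\Sigma^{-1}(X-\hat X)]+\frac{\dot r}r\,q(r). \tag{15}
$$
For fixed $X$, this is de Bruijn's identity $r\partial_rh=q$.

We will also use
$$
\bar q(r):=\Big(\frac1r\int_0^r\sqrt{q(r')}\,dr'\Big)^2 .
$$
Hardy's inequality states that
$$
\int_0^\ell\bar q(r)\,dr\le4\int_0^\ell q(r)\,dr,\qquad\ell>0. \tag{16}
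$$
The next lemma applies the classical time reversal of a diffusion [13].

**Lemma 2.** On an enlarged probability space, there is $\beta\sim\mathcal N(0,r^2\Sigma)$, independent of $U$, such that $\mathbb E\|X-U-\beta\|^2\le Cr^2\bar q(r)$. ◇

*Proof.* Let $U_s$ be $X$ plus an independent Brownian motion with covariance $s\Sigma$, so that $U=U_{r^2}$. Put $\mathcal F_s:=\sigma(U_{s'}:s'\ge s)$ and $b_s:=(U_s-\mathbb E[X\mid U_s])/s$. Independence of increments gives $\mathbb E[X\mid\mathcal F_s]=\mathbb E[X\mid U_s]$.

For $0<s<s'$, the Brownian bridge formula is $\mathbb E[U_s-X\mid X,\mathcal F_{s'}]=\frac s{s'}(U_{s'}-X)$. It yields
$$
\mathbb E[b_s\mid\mathcal F_{s'}]=b_{s'},\qquad\mathbb E[U_s-U_{s'}\mid\mathcal F_{s'}]=-(s'-s)b_{s'} .
$$
Thus $\beta_s:=U_s-U+\int_s^{r^2}b_{s'}\,ds'$ is a continuous martingale in reverse time, with quadratic variation $(r^2-s)\Sigma$. By Lévy's characterization, it is a Brownian motion independent of $U$.

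Take $\beta=\beta_0$, so that $X-U-\beta=-\int_0^{r^2}b_s\,ds$. By (14) and Minkowski's inequality, the $L^2$ norm of this vector is at most
$$
C\int_0^{r^2}\sqrt{q(\sqrt s)/s}\,ds=2Cr\sqrt{\bar q(r)}.\qquad∎
$$

### B. Entropy produced by the coupling

Fix a time at which (3) holds, and draw indices $(\mathbf i,\mathbf j)$ with law $P$, independently of $Z$. Set $X=x_{\mathbf i}$, $\xi=\xi_{\mathbf i}$, $y=y_{\mathbf i}$ and $z=z_{\mathbf j}$, so that $\mathbb E[z\mid\mathbf i,Z]=y$. Let $\hat\xi:=\mathbb E[\xi\mid U]$ and
$$
\mathcal J(r):=r^{-2}\,\mathbb E[y^\top(\xi-\hat\xi)].
$$

**Lemma 3.** For every $r>0$,
$$
\mathcal J(r)\ge\operatorname{tr}\Lambda-C\Big(q(r)+\bar q(r)+W^{2/3}+\min\{1,\sqrt\delta/r^2\}\Big).
$$
◇

*Proof.* Let $\mathbf i'$ be a conditionally independent copy of $\mathbf i$ given $U$. By (12),
$$
2r^2\mathcal J=\mathbb E[(y_{\mathbf i}-y_{\mathbf i'})^\top(\xi_{\mathbf i}-\xi_{\mathbf i'})]\ge0. \tag{17}
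$$
To improve this, we compare $P$ with a coupling that resamples the agent and moves its target by almost the same displacement.

*Step 1: A cutoff for the target.* Couple $z$ optimally with $\tilde z\sim\nu$, so that $\mathbb E\|z-\tilde z\|^2\le\delta^2$. For $0<\kappa\le1$, let
$$
a(\cdot):=\min\{1,\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega)/\kappa\}^2 .
$$
Draw $\chi\in\{0,1\}$ with conditional mean $a(\tilde z)$. We choose the tuple $\Xi:=(\mathbf i,\mathbf j,\tilde z,\chi)$ independently of $Z$.

The inner boundary layer of $\Omega$ of width $\kappa$ has volume at most $C\kappa$. Hence $\mathbb P(\chi=0)\le C\kappa$. Let $f$ be the density of the measure $a\nu$. The function $\sqrt f$ is Lipschitz on $\mathbb R^d$, with gradient bounded by $C/\kappa$ in the layer and by $C$ elsewhere. So the Fisher information $4\int\|\nabla\sqrt f\|^2$ is at most $C/\kappa$.

*Step 2: Resampling the agent.* Given $(\Xi,U)$, draw $(X',\beta')$ from the conditional law of the pair $(X,\beta)$ of Lemma 2 given $U$. Then $(U,X',\beta')$ has the law of $(U,X,\beta)$, and $\beta'$ is independent of $(\Xi,U)$.

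Let $\xi'$ and $g$ be the first $d$ coordinates of $X'$ and $rZ+\beta'$, respectively, and put $\zeta:=\xi'-\xi$. Then $g\sim\mathcal N(0,2r^2\Lambda)$ is independent of $\Xi$, and
$$
\mathbb E\|\zeta-g\|^2\le Cr^2\bar q,\qquad
\mathbb E\|\zeta\|^2=2r^2\operatorname{tr}M_{11}\ge2r^2(\operatorname{tr}\Lambda-Cq). \tag{18}
$$
Since $\xi'$ has the law of $\xi$ and $\mathbb E[z^\top\xi']=\mathbb E[y^\top\hat\xi]$, we also have
$$
\mathbb E\|\xi'-z\|^2=\mathbb E\|\xi-z\|^2+2r^2\mathcal J. \tag{19}
$$

*Step 3: Moving the target.* Let $f_s:=f*\mathcal N(0,2s\Lambda)$. The law of $\tilde z+\chi g$ is obtained from $\nu$ by replacing its part $f$ with $f_{r^2}$. The curve $f_s$ solves the continuity equation with velocity $-\Lambda\nabla\log f_s$. Convolution does not increase Fisher information, so the kinetic energy of this curve is at most $C/\kappa$. The Benamou–Brenier formula [14] therefore gives
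$$
\mathcal W_2(\operatorname{law}(\tilde z+\chi g),\nu)\le Cr^2\kappa^{-1/2}.
$$
It follows that the law of $z+\chi g$ is within $\eta:=2\delta+Cr^2\kappa^{-1/2}$ of $\nu^N$. By the triangle inequality,
$$
\mathbb E\|\xi'-z-\chi g\|^2\ge\max\{W_\xi-\eta,0\}^2\ge W_\xi^2-2W\eta. \tag{20}
$$

*Step 4: Comparison.* Independence gives $\mathbb E[\chi g^\top(\xi-z)]=0$. Expanding the square,
$$
\mathbb E\|\xi'-z-\chi g\|^2=\mathbb E\|\xi'-z\|^2+\mathbb E[\chi\|\zeta-g\|^2]-\mathbb E[\chi\|\zeta\|^2].
$$
Furthermore,
$$
\mathbb E[(1-\chi)\|\zeta\|^2]\le2\,\mathbb P(\chi=0)\,\mathbb E\|g\|^2+2\,\mathbb E\|\zeta-g\|^2\le Cr^2(\kappa+\bar q).
$$
By (13), (18) and (19), the left side of (20) is thus at most
$$
W_\xi^2+C\sqrt\delta+2r^2(\mathcal J-\operatorname{tr}\Lambda)+Cr^2(q+\bar q+\kappa).
$$
Since $W\le C$ and $\delta\le\sqrt\delta$, we conclude that
$$
\mathcal J\ge\operatorname{tr}\Lambda-C\big(q+\bar q+\kappa+W\kappa^{-1/2}+\sqrt\delta/r^2\big).
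$$
Choose $\kappa=\min\{1,W^{2/3}\}$, or let $\kappa\to0$ if $W=0$. This proves the lemma when $\sqrt\delta\le r^2$. In the other case it follows from (17), provided $C\ge\operatorname{tr}\Lambda$. ∎

### C. Averaging over scales

Let $h(t,r)$ be the smoothed entropy of the state of a uniformly chosen agent. Insert $\dot X=FX-F_1y$ into (15) and use (11). This gives
$$
\partial_th=\operatorname{tr}(F^\top\Sigma^{-1}M)+\mathcal J\ge\operatorname{tr}F-Cq+\mathcal J .
$$
By Lemma 3, there is a constant $C_1$ such that, for almost every $t$ and all $r>0$,
$$
\partial_th\ge\operatorname{tr}F_{22}-C_1\big(q+\bar q+W^{2/3}+\min\{1,\sqrt\delta/r^2\}\big). \tag{21}
$$

The terms $q$ and $\bar q$ need not be small. We absorb them by letting the smoothing scale grow. Put
$$
K:=5C_1,\qquad\ell(t):=\delta^{1/4}e^{Kt},\qquad\Psi(t):=\int_0^1h(t,\theta\ell(t))\,d\theta .
$$
The bounds $0\le r\partial_rh\le n$ imply
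$$
h(t,\ell(t))-n\le\Psi(t)\le h(t,\ell(t)). \tag{22}
$$
For fixed $\theta$, the time derivative of $h(t,\theta\ell(t))$ is $\partial_th+Kq$. By (16), the average of $Kq-C_1(q+\bar q)$ over $\theta$ is nonnegative. The last term of (21) is controlled by
$$
\int_0^1\min\{1,e^{-2Kt}/\theta^2\}\,d\theta\le2e^{-Kt}.
$$
Integrate first in time and then in $\theta$. Fubini's theorem applies because the right side of (21) and $q$ are bounded. We obtain
$$
\Psi(t)\ge\Psi(0)+t\operatorname{tr}F_{22}-C_1\int_0^tW^{2/3}ds-C.
$$

To bound $\Psi(0)$, couple $X\sim\mu^N$ optimally with $\tilde X\sim\mu$, and apply (15) along the segment joining them, with $r=\ell(0)$ fixed. Since $M\preceq\Sigma$, the Cauchy–Schwarz inequality shows that the smoothed entropies differ by at most $C\delta/\ell(0)\le C$. The density of $\tilde X+\ell(0)Z$ is bounded by $C$, so its entropy is at least $-C$. By (22), $\Psi(0)\ge-C$.

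For an upper bound, use subadditivity of entropy and the fact that Gaussians maximize entropy at a given variance. As long as $\ell(t)\le1$, the $\xi$ coordinates contribute at most $C$, and so
$$
\Psi(t)\le C+\frac{n-d}2\log\big(\Theta(t)^2+C\ell(t)^2\big).
$$
Combining these estimates gives
$$
\Theta(t)^2+C\ell(t)^2\ge c\,\Phi(t)^2,\qquad\Phi(t):=\exp\Big(-\lambda_*t-C\int_0^tW^{2/3}ds\Big).
$$
Because $W$ is bounded, $\Phi(t)\ge e^{-Ct}$. For $t\le c\log(1/\delta)$ with $c$ small, we thus have $\ell\le1$ and $\ell^2\le\delta^{1/4}\Phi^2$. For $\delta\le\delta_0$, the term $C\ell^2$ can be absorbed into the right side, which proves (6). ∎

## Appendix III. Proof of Theorem 2

Set $\mathcal L:=\mathcal E+\frac1N\sum_i\|w_i\|_R^2$ and $e_i:=[\xi_i-y_i;w_i]$. For $Q=\mathscr G$ and $R=I$, $\mathcal L$ is the Lyapunov function of [2] up to a constant.

The function $\mathcal E(t)$ is Lipschitz. The objective evaluated at the frozen coupling $P(t)$ touches it from above at time $t$, so $\dot{\mathcal E}=\frac2N\sum_i(\xi_i-y_i)^\top\dot\xi_i$ almost everywhere. Define the conditional variance
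$$
V_P:=\sum_{i,j}P_{ij}\|z_j-y_i\|^2=\sum_{i,j}P_{ij}\|\xi_i-z_j\|^2-\frac1N\sum_i\|\xi_i-y_i\|^2 .
$$
By (4), (7) and (13),
$$
\dot{\mathcal L}\le-\frac{2\lambda}N\sum_i\|e_i\|_D^2\le-2\lambda\big(\mathcal L-V_P-C\sqrt\delta\big). \tag{23}
$$
In particular, $\mathcal L$ is nonincreasing. It remains to control $V_P$.

**Lemma 4.** With $\rho:=\delta^{1/(n+2)}$, we have $V_P(t)\le Ce^{Ct}\rho$ for almost every $t$. ◇

*Proof.* We first show that the agents cannot concentrate too quickly. By (11) and (12),
$$
\begin{aligned}
\frac d{dt}\|x_i-x_k\|_{\Sigma^{-1}}^2&=2(x_i-x_k)^\top\Sigma^{-1}F(x_i-x_k)+2(\xi_i-\xi_k)^\top(y_i-y_k)\\
&\ge-C\|x_i-x_k\|_{\Sigma^{-1}}^2 .
\end{aligned}
$$
Hence the agents that occupy a cube of side $\rho^2$ in $\mathbb R^n$ at time $t$ started in a ball of radius $Ce^{Ct}\rho^2$. Enlarge this radius by $\rho^2$, and apply Markov's inequality to an optimal coupling of $\mu^N$ and $\mu$. The fraction of agents in the cube is then at most
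$$
Ce^{Ct}\rho^{2n}+\delta^2/\rho^4\le Ce^{Ct}\rho^{2n}. \tag{24}
$$

Next, linear programming duality for the unregularized problem gives a convex function $\phi(\xi)=\max_j(\xi^\top z_j-\psi_j)$ such that
$$
\frac1N\sum_i\phi(\xi_i)+\frac1N\sum_j\psi_j=\max_{P'\in\mathcal T}\sum_{i,j}P'_{ij}\xi_i^\top z_j .
$$
It is $C$-Lipschitz. By (13), the slacks $G_{ij}:=\phi(\xi_i)+\psi_j-\xi_i^\top z_j\ge0$ satisfy $\sum_{i,j}P_{ij}G_{ij}\le C\sqrt\delta$.

For a coordinate unit vector $\mathbf e\in\mathbb R^d$, put
$$
\phi^\pm(\xi):=\pm\frac{\phi(\xi\pm\rho\mathbf e)-\phi(\xi)}\rho,\qquad\Delta:=\phi^+-\phi^-\ge0 .
$$
The definition of $\phi$ gives
$$
\phi^-(\xi_i)-G_{ij}/\rho\le\mathbf e^\top z_j\le\phi^+(\xi_i)+G_{ij}/\rho .
$$
A conditional mean minimizes the squared error, and $\mathbf e^\top z_j-\phi^-(\xi_i)$ is bounded. Therefore
$$
\sum_{i,j}P_{ij}\big(\mathbf e^\top(z_j-y_i)\big)^2\le C\sum_{i,j}P_{ij}|\mathbf e^\top z_j-\phi^-(\xi_i)|\le\frac CN\sum_i\Delta(\xi_i)+\frac{C\sqrt\delta}\rho .
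$$

Regard $\Delta$ as a function on a fixed cube in $\mathbb R^n$ that contains all states. Its integral is at most $C\rho$, because $\Delta(\xi)=\phi^+(\xi)-\phi^+(\xi-\rho\mathbf e)$ and $\phi^+$ is bounded. Its oscillation on a cube of side $\rho^2$ is also at most $C\rho$, because it is $C/\rho$-Lipschitz. Summing (24) over a grid of such cubes gives $\frac1N\sum_i\Delta(\xi_i)\le Ce^{Ct}\rho$. Finally, $\sqrt\delta\le\rho^2$ since $n\ge2$. Summing over the $d$ coordinates proves the lemma. ∎

By (23), Lemma 4 and Grönwall's inequality,
$$
\mathcal L(t)\le Ce^{-2\lambda t}+Ce^{C_2t}\rho
$$
for some constant $C_2>0$. Define $t_1$ by $e^{C_2t_1}=\rho^{-1/2}$. For $t\le t_1$, the last term is at most $C\rho^{1/2}$. For $t\ge t_1$, monotonicity gives $\mathcal L(t)\le\mathcal L(t_1)\le C\delta^c$. Since $W^2\le C\mathcal L$, this proves (8).

For $t\le c'\log(1/\delta)$ with $c'$ small, the term $\delta^c$ in (8) is at most $e^{-\lambda t}$. This gives the upper bound in (9). It also bounds the integral in (6), so Theorem 1 gives the lower bound. ∎

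## Appendix IV. Remaining Proofs

### A. Proof of Proposition 1

Let $\tilde F$ be $F$ with its first block column replaced by zero, and set $\tilde x_i(s):=e^{\tilde Fs}x_i(0)$. Let $\tilde W_\xi(s)$ be the analogue of $W_\xi$ for these trajectories, and let $E(s)$ be the root mean square of $x_i-\tilde x_i$.

We have $\dot x_i=\tilde Fx_i+F_1(\xi_i-y_i)$. By Jensen's inequality, the root mean square of $\xi_i-y_i$ is at most $W_\xi\le E+\tilde W_\xi$. Grönwall's inequality gives
$$
E(t)\le C_t\sup_{s\le t}\tilde W_\xi(s),
$$
where $C_t$ depends only on $F$ and $t$.

Fix a unit vector $w_0$. Let the targets approximate the uniform law on $[0,L]^d$. Let the initial states approximate its product with the uniform law on $\{\pm w_0\}$. Take both $\mathcal W_2$ errors to be at most $L^{-1/2}$.

The flow $e^{\tilde Fs}$ shifts the two halves of the product law by $\pm b(s)$ in $\xi$, with $\|b(s)\|\le C_t$. Returning each point that has left the cube to its starting position restores the uniform law exactly. This moves a mass of at most $C_t/L$, so $\tilde W_\xi(s)\le C_tL^{-1/2}$. As $L\to\infty$, we obtain $W(0)\to1$ and $W(t)\to\|e^{F_{22}t}w_0\|$. Maximizing over $w_0$ proves the claim. ∎

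### B. Proof of Proposition 2

(i) In our coordinates, $\mathscr G=I$ and
$$
A=\begin{bmatrix}0&A_{12}\\0&A_{22}\end{bmatrix},\qquad B=[B_1;B_2],\qquad F=A-BB^\top .
$$
Since $F$ is invertible, $F_1=-BB_1^\top$ is injective. Thus $\Lambda=B_1B_1^\top\succ0$. The Gramian of the quotient system $(A_{22},B_2)$ is the lower right block of $\mathscr G^{-1}=I$. Its closed-loop matrix is therefore $A_{22}-B_2B_2^\top=F_{22}$, which is Hurwitz by [10].

(ii) We use the strict Kalman–Yakubovich–Popov lemma [15] in the following form. Suppose that $F_{22}$ is Hurwitz and that
$$
e^*(F+F^\top)e<0,\qquad e=[\eta;(\mathrm i\omega I-F_{22})^{-1}F_{21}\eta], \tag{25}
$$
for all $\eta\in\mathbb C^d\setminus\{0\}$ and $\omega\in\mathbb R\cup\{\infty\}$. Then there is a real symmetric $\Pi$ such that $D=\operatorname{diag}(I,I+\Pi)$ satisfies $DF+F^\top D\prec0$. The lower right block is a Lyapunov inequality for $F_{22}$, so $I+\Pi\succ0$. Hence (7) holds for a small $\lambda>0$.

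At $\omega=\infty$, (25) follows from (i). Suppose that it fails at a finite $\omega$. By (1), $B^\top e=0$ and $(F+F^\top)e=0$. Hence $Fe=Ae=-A^\top e$, and the first block of this vector is zero. By the definition of $e=[\eta;e_2]$, its second block is $A_{22}e_2=\mathrm i\omega e_2$. The eigenvalue assumption forces $\omega e_2=0$. Thus $Fe=0$, contradicting the invertibility of $F$. ∎

### C. Proof of Corollary 2

(i) Rescale time so that $T=1$. The matrices for $d$ axes are Kronecker products of the single-axis matrices with $I_d$, so it suffices to take $d=1$. Minimum-energy trajectories of the $k$th-order integrator are Hermite interpolants of degree $2k-1$. Their $k$th derivatives at zero give the feedback gains, and hence the closed-loop characteristic polynomials
$$
\begin{aligned}
\pi_2(s)&=s^2+4s+6,\\
\pi_3(s)&=s^3+9s^2+36s+60,\\
\pi_4(s)&=s^4+16s^3+120s^2+480s+840 .
\end{aligned}
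$$
Proposition 2 verifies the matrix conditions of Theorem 2 and shows that $F_{22}$ has characteristic polynomial $\pi_{k-1}$. So $\lambda_*=2$ for $k=3$ and $\lambda_*=3$ for $k=4$. The polynomials
$$
\pi_3(s-2)=s^3+3s^2+12s+16,\qquad\pi_4(s-3)=s^4+4s^3+30s^2+84s+129
$$
pass the Routh–Hurwitz test, since $3\cdot12>16$ and $4\cdot30\cdot84>84^2+4^2\cdot129$. Hence $\lambda_{\rm fr}>\lambda_*$.

For $k=3$, apply the criterion (25) to $F+1.8I$, whose lower right block is Hurwitz. At $\omega=\infty$, it holds because $F_{11}=\operatorname{tr}F-\operatorname{tr}F_{22}=-5$. At finite $\omega$, the Schur complement formula turns it into $\operatorname{Re}[\pi_3(s)/\pi_2(s)]>0$ for $s=-1.8+\mathrm i\omega$. We compute
$$
\operatorname{Re}\big[\pi_3(s)\overline{\pi_2(s)}\big]=3.2\,\omega^4-20.544\,\omega^2+37.79712 .
$$
This quadratic in $\omega^2$ has negative discriminant and is therefore positive. Thus (7) holds with $\lambda=1.8$.

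(ii) In companion form, the system is $p^{(n)}=\sum_{l<n}\alpha_lp^{(l)}+u$, and $\mathcal V$ is the $p$-axis. Use the time $t/T$, the states $T^lp^{(l)}$ and the input $T^nu$. The horizon becomes one, the coefficients become $T^{n-l}\alpha_l$, and the assignment cost changes by a scalar factor.

In the Gram–Schmidt basis, $TF$ therefore converges, as $T\to0$, to the matrix $F$ of the $n$th-order integrator with unit horizon. That matrix satisfies $F_{11}<0$, the strict inequality $DF+F^\top D\prec0$ for some admissible $D$, and $\lambda_*<\lambda_{\rm fr}$, by (i) and the proof of Corollary 1. These three conditions are open, and $F_{11}$ is symmetric because $d=1$. They therefore hold for all sufficiently small $T$. ∎

## References

[1] K. Ito and K. Kashima, "Entropic model predictive optimal transport over dynamical systems," *Automatica*, vol. 152, 2023; arXiv:2301.06492.

[2] K. Ito and K. Kashima, "Entropic model predictive optimal transport for underactuated linear systems," arXiv:2308.07599, 2023.

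[3] M. Cuturi, "Sinkhorn distances: Lightspeed computation of optimal transport," in *Advances in Neural Information Processing Systems*, 2013.

[4] M. Emerick and B. Bamieh, "Continuum swarm tracking control: A geometric perspective in Wasserstein space," arXiv:2303.15638, 2023.

[5] K. Lee and R. Singh, "Fast and scalable multi-agent distribution matching via partitioned optimal transport," arXiv:2609.38960, 2026.

[6] K. G. Kachar and A. A. Gorodetsky, "Dynamic multi-agent assignment via discrete optimal transport," arXiv:1910.10748, 2019.

[7] R. Alonso and B. Lods, "Two proofs of Haff's law for dissipative gases: The use of entropy and the weakly inelastic regime," *J. Math. Anal. Appl.*, vol. 397, 2013.

[8] Y. Brenier and G. Loeper, "A geometric approximation to the Euler equations: The Vlasov–Monge–Ampère system," *Geom. Funct. Anal.*, vol. 14, 2004.

[9] G. Aishwarya and D. Li, "The Kneser–Poulsen phenomena for entropy," arXiv:2409.03664, 2024.

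[10] D. L. Kleinman, "An easy way to stabilize a linear constant system," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[11] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probab. Theory Relat. Fields*, vol. 162, 2015.

[12] A. Genevay, L. Chizat, F. Bach, M. Cuturi, and G. Peyré, "Sample complexity of Sinkhorn divergences," in *Proc. AISTATS*, 2019.

[13] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems: Filtering and Control*. Springer, 1985.

[14] J.-D. Benamou and Y. Brenier, "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem," *Numer. Math.*, vol. 84, 2000.

[15] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, vol. 28, 1996.
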